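\documentclass[3p]{elsarticle}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\newdefinition{proposition}{Proposition}[section]
\newdefinition{remark}{Remark}[section]
\newdefinition{definition}{Definition}[section]
\newdefinition{example}{Example}
\newdefinition{theorem}{Theorem}[section]
\newdefinition{lemma}{Lemma}[section]
\newdefinition{corollary}{Corollary}[section]
\newproof{proof}{\textbf{Proof}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$}
\allowdisplaybreaks
\begin{document}
\begin{frontmatter}
\title{The worst-case cost of deleting monomials from a polynomial in the $\mathcal{L}^2$-norm on a symmetric interval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, we approximate a polynomial of degree at most $N$ on a symmetric interval by deleting the $r$ most convenient monomials among $1,X,\dots,X^N$ and refitting the others. We study the worst-case relative squared $\mathcal{L}^2$-error as $N\to\infty$. For $r=N^{o(1)}$, we prove that it is equivalent to $\pi G_{\lfloor (r-1)/2\rfloor}/\log N$, where the $G_n$ are the Landau constants. For $r=\lfloor N^\alpha\rfloor$, where $0<\alpha<1$ and $1/\alpha$ is not an odd integer, it tends to the reciprocal of the even integer nearest to $1/\alpha$. The same staircase, raised by $1/2$, appears again past $r=N/2$, and the error tends to $1$ if and only if $(r-N/2)/N^{1/3}\to+\infty$.
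\end{abstract}
\end{frontmatter}

\section{Introduction}
A polynomial written in the canonical basis costs one stored number per nonzero coefficient, which matters in models that contain many polynomials. With polynomial neural networks in mind, Ben Abdallah, Henry and Ramanna \cite{BHR} gave a direct formula for the canonical coefficients of the best approximation of degree $M$ to a polynomial of degree $N>M$, for the $\mathcal{L}^2$-norm on $[-l,l]$. Their reduction saves $r=N-M$ coefficients, always the $r$ highest ones. In network pruning, by contrast, one chooses the weights to be removed after looking at the model, and then refits the others \cite{HS}. We ask what this freedom is worth for polynomials. \emph{If the $r$ deleted monomials may be chosen, how much of a polynomial can be lost?} With the $r$ highest monomials everything can be lost, even for $r=1$, because a Legendre polynomial is reduced to zero. In an orthonormal basis, a free choice loses the fraction $r/(N+1)$ of the squared norm in the worst case. The canonical basis behaves in neither way.

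Degree reduction with a prescribed target space is well understood, both in the Bernstein basis \cite{LPR} and for a single monomial \cite{NR}. The choice of the exponents has been studied for the target $X^N$. Answering a question of Lorentz, Borosh, Chui and Smith \cite{BCS} proved that, for the uniform norm on $[0,1]$, the best $k$ exponents below $N$ are the $k$ largest. Smith \cite{Smith} extended this to Descartes systems and $\mathcal{L}^p$-norms, and Saff and Varga \cite{SV} studied the asymptotics of the uniform error. We know of no earlier estimate of the worst case over all polynomials of degree at most $N$.

Our contribution is to determine this worst case asymptotically, outside a sequence of critical scales. Let $\sigma(N,r)$ be the largest fraction of the squared norm that the best deletion of $r$ monomials can lose. We prove the following as $N\to\infty$.
\begin{enumerate}
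\item If $r=N^{o(1)}$, then $\sigma(N,r)\sim\pi G_{\lfloor(r-1)/2\rfloor}/\log N$, where $G_0=1$, $G_1=5/4$, $G_2=89/64,\dots$ are the constants that Landau \cite{Landau} found for the partial sums of bounded power series. In particular, deleting two monomials costs asymptotically the same as deleting one.
\item If $j\geq1$ is a fixed integer, $r/N^{1/(2j+1)}\to\infty$ and $r/N^{1/(2j-1)}\to0$, then $\sigma(N,r)\to\frac1{2j}$ and $\sigma(N,\lceil N/2\rceil+r)\to\frac12+\frac1{2j}$.
\item We have $\sigma(N,r)\to1$ exactly when $(r-N/2)/N^{1/3}\to+\infty$. In that case, $-\log(1-\sigma(N,r))$ is of order $(r-N/2)^{3/2}N^{-1/2}$.
\end{enumerate}
We use the classical identification of M\"untz spaces with model spaces (see \cite{FL}) and the conjugation of a model space (see \cite{GP}). The Landau constants come from two sharp inequalities for spaces of exponentials, which we prove below.

Section \ref{s:problem} formulates the problem. Section \ref{s:exp} turns it into a question on projections onto exponentials. Section \ref{s:few} proves the first statement and Section \ref{s:many} proves the other two. Section \ref{s:comp} explains how to compute the reductions and gives two examples.

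\section{Problem statement}\label{s:problem}
In this section, we fix the notation and introduce the quantity to be estimated. Let $l>0$ and let $\mathbb{R}_N[X]$ be the space of real polynomials of degree at most $N$, equipped with
\[
\langle P,Q\rangle_l=\frac1{2l}\int_{-l}^lP(x)Q(x)\,dx,\qquad \|P\|_l^2=\langle P,P\rangle_l .
\]
If $L_m$ is the Legendre polynomial of degree $m$, the polynomials $e_{m,l}=\sqrt{2m+1}\,L_m(X/l)$ are orthonormal. For $P\in\mathbb{R}_N[X]$ and a set $D\subset[\![0,N]\!]$ of deleted exponents, let
\[
J_P(D)=\min\left\{\|P-Q\|_l^2:\ Q\in\operatorname{span}\left(X^n:n\in[\![0,N]\!]\setminus D\right)\right\}.
\]
The problem solved in \cite{BHR} is the case $D=[\![M+1,N]\!]$. For $r\in[\![1,N]\!]$, we want to estimate
\[
\sigma(N,r)=\max_{P\in\mathbb{R}_N[X]\setminus\{0\}}\ \min_{|D|=r}\ \frac{J_P(D)}{\|P\|_l^2}.
\]
This is the worst relative squared error of approximation by elements of $\mathbb{R}_N[X]$ with at most $N+1-r$ nonzero coefficients. It lies in $(0,1]$ and is nondecreasing in $r$. The substitution $X\leftarrow lX$ shows that it does not depend on $l$.

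The Landau constants are
\[
G_n=\sum_{k=0}^n\frac1{16^k}\binom{2k}{k}^2 ,
\]
and Stirling's formula gives $\pi G_n\sim\log n$. We put $\gamma_0=0$ and $\gamma_r=G_{\lfloor(r-1)/2\rfloor}$ for $r\geq1$. Since $\gamma_r$ is the sum of the first $\lceil r/2\rceil$ terms of a positive decreasing sequence, we have
\begin{equation}\label{eq:subadd}
\gamma_{r}+\gamma_{r'}\geq\gamma_{r+r'}.
\end{equation}

\section{Determining the error of a deletion in a space of exponentials}\label{s:exp}
In this section, we express $J_P(D)$ by means of the deleted exponents rather than the retained ones. We start with the spaces that we need.
\begin{definition}
Let $H$ be the real space $\mathcal{L}^2(0,\infty)$, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $\lambda>0$, let $k_\lambda(t)=e^{-\lambda t}$ and $\phi_\lambda=\sqrt{2\lambda}\,k_\lambda$, so that $\langle\phi_\lambda,\phi_\mu\rangle=2\sqrt{\lambda\mu}/(\lambda+\mu)$. For a finite multiset $T$ of positive numbers, let $E_T$ be the span of the functions $t^ie^{-st}$, where $s\in T$ and $i\geq0$ is an integer smaller than the multiplicity of $s$. Let $\Pi_T$ be the orthogonal projection onto $E_T$, and let
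\[
B_T(z)=\prod_{s\in T}\beta_s(z),\qquad\beta_s(z)=\frac{z-s}{z+s}.
\]
The multiset made of $r$ copies of $\lambda$ is written $\lambda^{(r)}$.
\end{definition}
By the Paley--Wiener theorem, the Laplace transform $\hat f(z)=\int_0^\infty f(t)e^{-zt}dt$ is an isometry from the complexification of $H$ onto the Hardy space $\mathcal{H}^2$ of the half-plane $\operatorname{Re}z>0$, with squared norm $\frac1{2\pi}\int_{\mathbb{R}}|\hat f(iy)|^2dy$. A function $f$ is orthogonal to $E_T$ exactly when $\hat f$ vanishes on $T$ with multiplicities, that is, when $\hat f\in B_T\mathcal{H}^2$. Multiplication by $B_T$ is an isometry $M_T$ of $\mathcal{H}^2$. Hence $I-\Pi_T$ corresponds to $M_TM_T^*$.

\begin{lemma}\label{l:kernel}
For $\lambda,\mu>0$, we have
\begin{align}
\langle k_\lambda-\Pi_Tk_\lambda,k_\mu\rangle&=\frac{B_T(\lambda)B_T(\mu)}{\lambda+\mu},\label{eq:kernel}\\
\|\phi_\lambda-\Pi_T\phi_\lambda\|&=|B_T(\lambda)|\leq\exp\Big(-2\sum_{s\in T}\min\Big(\frac s\lambda,\frac\lambda s\Big)\Big),\label{eq:residual}\\
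\|\Pi_T\phi_\lambda\|^2&=1-B_T(\lambda)^2\leq\sum_{s\in T}\frac{4s\lambda}{(s+\lambda)^2}.\label{eq:captured}
\end{align}
\end{lemma}
\begin{proof}
Since $\hat f(\lambda)=\langle f,k_\lambda\rangle$, we have $M_T^*\hat k_\lambda=B_T(\lambda)\hat k_\lambda$. The transform of $k_\lambda-\Pi_Tk_\lambda$ is therefore $B_T(\lambda)B_T(z)/(z+\lambda)$, which gives the three equalities. The inequalities follow from $\frac{1-x}{1+x}\leq e^{-2x}$ and $1-\prod x_i\leq\sum(1-x_i)$, for $x,x_i\in[0,1]$.\done
\end{proof}

The next lemma says that close exponents give close spaces and that distant exponents give almost orthogonal spaces.
\begin{lemma}\label{l:angles}
Let $S=\{s_1,\dots,s_r\}$ and $T=\{s'_1,\dots,s'_r\}$ be multisets. In the operator norm,
\begin{align}
\|\Pi_S-\Pi_T\|&\leq4\sum_{i=1}^r\frac{|s_i-s_i'|}{s_i+s_i'},\label{eq:close}\\
\|\Pi_T\Pi_S\|^2&\leq\sum_{s\in S}\sum_{s'\in T}\frac{4ss'}{(s+s')^2}.\label{eq:far}
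\end{align}
\end{lemma}
\begin{proof}
For real $y$, we have
\[
|\beta_s(iy)-\beta_{s'}(iy)|=\frac{2|y|\,|s-s'|}{|(iy+s)(iy+s')|}\leq\frac{2|s-s'|}{s+s'}.
\]
Replacing the factors of $B_S$ one at a time, and using $\|M_SM_S^*-M_TM_T^*\|\leq2\|M_S-M_T\|$, we obtain Eq. (\ref{eq:close}).

The functions $u_i$ defined by $\hat u_i=\beta_{s_1}\cdots\beta_{s_{i-1}}\hat\phi_{s_i}$ form an orthonormal basis of $E_S$, the Takenaka--Malmquist basis. The norm $\|\Pi_Tf\|$ is the distance from $\hat f$ to $B_T\mathcal{H}^2$. Multiplication by a factor $\beta_s$ cannot increase this distance, because it is an isometry that maps $B_T\mathcal{H}^2$ into itself. Thus $\|\Pi_T\Pi_S\|^2\leq\sum_i\|\Pi_Tu_i\|^2\leq\sum_i\|\Pi_T\phi_{s_i}\|^2$, and Eq. (\ref{eq:captured}) gives Eq. (\ref{eq:far}).\done
\end{proof}

We now return to polynomials. For $\eps\in\{0,1\}$, let
\[
\Lambda_\eps=\left\{n+\tfrac12:\ n\in[\![0,N]\!],\ n\equiv\eps \bmod 2\right\},\qquad\nu=\lceil N/2\rceil.
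\]
Each $\Lambda_\eps$ lies in $[\frac12,2N]$ and has $\nu$ or $\nu+1$ elements. A set $D$ of deleted exponents corresponds to the pair of sets $T_\eps=(D+\frac12)\cap\Lambda_\eps$. When $0<\lambda\leq N-2r$, the set
\[
T_\eps(\lambda,r)=\Lambda_\eps\cap[\lambda,\lambda+2r)
\]
has exactly $r$ elements. We call it a \emph{block}.

\begin{theorem}\label{t:dual}
There is a linear isometry $P\mapsto(f_0,f_1)$ from $\mathbb{R}_N[X]$ onto $E_{\Lambda_0}\times E_{\Lambda_1}$ such that, for every $D$,
\begin{equation}\label{eq:J}
J_P(D)=\|\Pi_{T_0}f_0\|^2+\|\Pi_{T_1}f_1\|^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:maxmin}
\sigma(N,r)=\max_{(f_0,f_1)\in (H\times H)\setminus\{0\}}\ \min_{\substack{T_0\subset\Lambda_0,\ T_1\subset\Lambda_1\\|T_0|+|T_1|=r}}\frac{\|\Pi_{T_0}f_0\|^2+\|\Pi_{T_1}f_1\|^2}{\|f_0\|^2+\|f_1\|^2}.
\end{equation}
\end{theorem}
\begin{proof}
The product $\langle X^m,X^n\rangle_l$ equals $l^{m+n}/(m+n+1)$ if $m$ and $n$ have the same parity, and $0$ otherwise. So the even and odd parts of $P$ are approximated separately, and $X^n\mapsto l^nk_{n+1/2}$ is an isometry from the polynomials of parity $\eps$ in $\mathbb{R}_N[X]$ onto $E_{\Lambda_\eps}$.

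Fix $\Lambda=\Lambda_\eps$. For $s\in\Lambda$, define $\psi_s$ by
\[
\hat\psi_s(z)=\sqrt{2s}\,\frac{B_\Lambda(z)}{z-s}.
\]
This rational function vanishes at infinity and has only simple poles, located in $-\Lambda$. Hence $\psi_s\in E_\Lambda$. It also vanishes on $\Lambda\setminus\{s\}$, so $\psi_s$ is orthogonal to $E_{\Lambda\setminus\{s\}}$. Since $|B_\Lambda|=1$ on the imaginary axis,
\[
\langle\psi_s,\psi_{s'}\rangle=\frac{\sqrt{ss'}}{\pi}\int_{\mathbb{R}}\frac{dy}{(s-iy)(s'+iy)}=\frac{2\sqrt{ss'}}{s+s'}=\langle\phi_s,\phi_{s'}\rangle .
\]
Therefore $\psi_s\mapsto\phi_s$ defines an isometry $U$ of $E_\Lambda$ onto itself. For $T\subset\Lambda$, a dimension count shows that the $\psi_s$ with $s\in T$ span the orthogonal complement of $E_{\Lambda\setminus T}$ in $E_\Lambda$. As $U$ maps this complement onto $E_T$, the distance from $h\in E_\Lambda$ to $E_{\Lambda\setminus T}$ is $\|\Pi_TUh\|$. This proves Eq. (\ref{eq:J}), and Eq. (\ref{eq:maxmin}) with the restriction $f_\eps\in E_{\Lambda_\eps}$.

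The restriction can be dropped, because replacing $f_\eps$ by $\Pi_{\Lambda_\eps}f_\eps$ leaves all numerators unchanged and does not increase the denominator.\done
\end{proof}
\begin{remark}
The tools of this section are standard. Up to sign, $U$ is the conjugation of the model space $\mathcal{H}^2\ominus B_\Lambda\mathcal{H}^2$ \cite{GP}. The idea that widely separated exponents are almost orthogonal goes back at least to Gurariy and Matsaev \cite{GM}.
\end{remark}

\section{Determining the cost of deleting few monomials}\label{s:few}
In this section, we bound Eq. (\ref{eq:maxmin}) from below with a function that is almost invariant under dilations, and from above by averaging over dilations. Each bound rests on an inequality, and the two inequalities have the same constant.

Let $g(t)=t^{-1/2}$. This function is not in $H$, but it can be integrated against every element of $E_T$. We define $\Pi_Tg$ as the element of $E_T$ such that $\langle\Pi_Tg,h\rangle=\int_0^\infty gh$ for all $h\in E_T$. By Fubini's theorem,
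\begin{equation}\label{eq:g}
g=\frac1{\sqrt\pi}\int_0^\infty k_\lambda\frac{d\lambda}{\sqrt\lambda},\qquad
\Pi_Tg=\frac1{\sqrt\pi}\int_0^\infty\Pi_Tk_\lambda\frac{d\lambda}{\sqrt\lambda}.
\end{equation}
The first integral is pointwise, and the second converges absolutely in $E_T$ by Eq. (\ref{eq:captured}).

We also need the Laguerre functions $\chi_k$, defined by
\begin{equation}\label{eq:laguerre}
\sum_{k\geq0}\chi_k(t)w^k=\frac1{1-w}\exp\Big(-\frac t2\,\frac{1+w}{1-w}\Big).
\end{equation}
They are orthonormal, and the functions $\sqrt{2\lambda}\,\chi_k(2\lambda t)$ with $k<r$ form an orthonormal basis of $E_{\lambda^{(r)}}$. For complex $|w|\leq\frac12$, the right-hand side of Eq. (\ref{eq:laguerre}) is bounded by $2e^{-t/6}$. We may therefore extract Taylor coefficients under the integrals below.

\begin{theorem}\label{t:min}
Every multiset $T$ of $r\geq1$ positive numbers satisfies $\|\Pi_Tg\|^2\geq2\pi\gamma_r$. Equality holds when $T=\lambda^{(r)}$.
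\end{theorem}
\begin{proof}
Integrating Eq. (\ref{eq:laguerre}) against $g$, we find
\[
\sum_{k\geq0}w^k\int_0^\infty g\chi_k=\sqrt{\frac{2\pi}{1-w^2}}=\sqrt{2\pi}\sum_{k\geq0}\binom{2k}k\frac{w^{2k}}{4^k}.
\]
The integral of $g(t)\sqrt{2\lambda}\,\chi_k(2\lambda t)$ does not depend on $\lambda$. Hence
\begin{equation}\label{eq:confluent}
\|\Pi_{\lambda^{(r)}}g\|^2=\sum_{k<r}\Big(\int_0^\infty g\chi_k\Big)^2=2\pi\gamma_r .
\end{equation}
For a general $T$, Eqs. (\ref{eq:kernel}) and (\ref{eq:g}) give
\begin{equation}\label{eq:double}
\|\Pi_Tg\|^2=\frac1\pi\int_0^\infty\!\!\int_0^\infty\frac{1-B_T(\lambda)B_T(\mu)}{\lambda+\mu}\,\frac{d\lambda\,d\mu}{\sqrt{\lambda\mu}} .
\end{equation}

Suppose first that $r$ is even. The inequality between the arithmetic and geometric means yields
\[
B_T(\lambda)B_T(\mu)\leq\prod_{s\in T}|\beta_s(\lambda)\beta_s(\mu)|\leq\frac1r\sum_{s\in T}\beta_s(\lambda)^r\beta_s(\mu)^r .
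\]
Inserting this in Eq. (\ref{eq:double}), we obtain $\|\Pi_Tg\|^2\geq\frac1r\sum_{s\in T}\|\Pi_{s^{(r)}}g\|^2=2\pi\gamma_r$.

Suppose now that $r$ is odd. We show that one exponent can be added to $T$ without changing the projection. By Eqs. (\ref{eq:kernel}) and (\ref{eq:g}), the Laplace transform of $g-\Pi_Tg$ at $z>0$ is $B_T(z)\omega(z)$, where
\[
\omega(z)=\frac1{\sqrt\pi}\int_0^\infty\frac{B_T(\lambda)}{\lambda+z}\,\frac{d\lambda}{\sqrt\lambda}=\frac1{\sqrt{\pi z}}\int_0^\infty\frac{B_T(zx)}{1+x}\,\frac{dx}{\sqrt x}.
\]
The function $\omega$ is analytic on $(0,\infty)$. We have $B_T(0)=-1$ and $B_T(\infty)=1$. By dominated convergence, $\sqrt z\,\omega(z)$ tends to $-\sqrt\pi$ at $0$ and to $\sqrt\pi$ at infinity, so $\omega$ has a zero $s_*>0$. Let $T'$ be the multiset obtained by adding $s_*$ to $T$. The transform of $g-\Pi_Tg$ vanishes on $T'$ with multiplicities, so $\Pi_{T'}g=\Pi_Tg$. The even case gives $\|\Pi_Tg\|^2\geq2\pi\gamma_{r+1}=2\pi\gamma_r$.\done
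\end{proof}

The second inequality uses a theorem of Fej\'er \cite{Fejer}: for every $r\geq1$ and every $x\in[-1,1]$, we have $\sum_{k<r}L_k(x)\geq0$.
\begin{theorem}\label{t:average}
For every $f\in H$ and $r\geq1$,
\[
\int_0^\infty\|\Pi_{\lambda^{(r)}}f\|^2\,\frac{d\lambda}\lambda\leq2\pi\gamma_r\|f\|^2 .
\]
\end{theorem}
\begin{proof}
Let $F(u)=e^{u/2}f(e^u)$ and $\varphi_k(u)=e^{u/2}\chi_k(e^u)$. Then $\int_{\mathbb{R}}F^2=\|f\|^2$ and $\varphi_k\in\mathcal{L}^1(\mathbb{R})\cap\mathcal{L}^2(\mathbb{R})$. Let $\mathcal{F}$ be the Fourier transform with kernel $e^{-i\xi u}$. By the substitution $2\lambda=e^v$ and Plancherel's theorem, the integral to be bounded equals
\[
\sum_{k<r}\int_{\mathbb{R}}\Big(\int_{\mathbb{R}}F(u)\varphi_k(u+v)\,du\Big)^2dv=\frac1{2\pi}\int_{\mathbb{R}}|\mathcal{F}F(\xi)|^2m(\xi)\,d\xi,\qquad m=\sum_{k<r}|\mathcal{F}\varphi_k|^2 .
\]
Since $\int_{\mathbb{R}}\varphi_k=\int_0^\infty g\chi_k$, Eq. (\ref{eq:confluent}) gives $m(0)=2\pi\gamma_r$. It remains to prove that $m\leq m(0)$. The function $m$ is the Fourier transform of the integrable function $\sum_{k<r}R_k$, where
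\[
R_k(v)=\int_{\mathbb{R}}\varphi_k(u)\varphi_k(u+v)\,du=\sqrt c\int_0^\infty\chi_k(t)\chi_k(ct)\,dt,\qquad c=e^v .
\]
So it is enough to prove that $\sum_{k<r}R_k\geq0$.

Let $\kappa=2\sqrt c/(1+c)$ and $\tau=(1-c)/(1+c)$. From Eq. (\ref{eq:laguerre}), for small $w$ and $w'$,
\[
\sum_{k,k'\geq0}w^k(w')^{k'}\sqrt c\int_0^\infty\chi_k(t)\chi_{k'}(ct)\,dt=\frac{\kappa}{1-ww'+\tau(w-w')}.
\]
We take $w=\sqrt x\,e^{i\theta}$ and $w'=\sqrt x\,e^{-i\theta}$ with $x>0$ small, and we average over $\theta$. This gives
\[
\sum_{k\geq0}R_k(v)x^k=\frac\kappa{\sqrt{(1-x)^2+4\tau^2x}}=\kappa\sum_{k\geq0}L_k(1-2\tau^2)x^k .
\]
Thus $R_k(v)=\kappa L_k(1-2\tau^2)$, and Fej\'er's inequality completes the proof.\done
\end{proof}

We can now estimate $\sigma(N,r)$.
\begin{theorem}\label{t:few}
There is an absolute constant $C$ such that, for all $N\geq5$ and $r\in[\![1,N]\!]$,
\[
\left|\frac{\pi\gamma_r}{\sigma(N,r)}-\log N\right|\leq2\log r+4\log\log N+C .
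\]
\end{theorem}
\begin{proof}
We first bound $\sigma(N,r)$ from above. Let $a=r^2\log N$ and $b=N/2$. We claim that
\begin{equation}\label{eq:claim}
\frac{\pi\gamma_r}{\sigma(N,r)}\geq\log\frac ba-1 .
\end{equation}
This is trivial if $a\geq b$, so we assume $a<b$. Since $N\log N\geq8$, this forces $r\leq N/4$. The blocks $T_\eps(\lambda,r)$ are then defined for all $\lambda\in[a,b]$.

Take a maximizing pair in Eq. (\ref{eq:maxmin}) with $\|f_0\|^2+\|f_1\|^2=1$, and choose $\eps$ such that $\|f_\eps\|^2\leq\frac12$. By Eq. (\ref{eq:close}), the projections $\Pi_{T_\eps(\lambda,r)}$ and $\Pi_{\lambda^{(r)}}$ differ by at most $4r^2/\lambda$ in norm. Hence
\[
\sigma(N,r)\leq\|\Pi_{T_\eps(\lambda,r)}f_\eps\|^2\leq\|\Pi_{\lambda^{(r)}}f_\eps\|^2+\frac{2r^2}\lambda .
\]
Integrating against $d\lambda/\lambda$ on $[a,b]$ and using Theorem \ref{t:average}, we obtain
\[
\sigma(N,r)\log\frac ba\leq\pi\gamma_r+\frac2{\log N}\leq\pi\gamma_r\Big(1+\frac1{\log N}\Big).
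\]
Since $\log(b/a)\leq\log N$, Eq. (\ref{eq:claim}) follows.

We now bound $\sigma(N,r)$ from below. Let $\delta=1/(4\log N)$, $a'=\delta^2/r$, $b'=Nr/\delta^2$ and
\[
f=\frac1{\sqrt\pi}\int_{a'}^{b'}k_\lambda\frac{d\lambda}{\sqrt\lambda},\qquad\text{so that}\qquad
\|f\|^2\leq\frac1\pi\int_{a'}^{b'}\!\!\int_0^\infty\frac{d\mu\,d\lambda}{(\lambda+\mu)\sqrt{\lambda\mu}}=\log\frac{b'}{a'} .
\]
Let $T\subset\Lambda_\eps$ with $1\leq|T|\leq r$. Since $T\subset[\frac12,2N]$, Eq. (\ref{eq:captured}) gives $\|\Pi_Tk_\lambda\|^2\leq4r\min(1,N/\lambda^2)$. By Eq. (\ref{eq:g}),
\[
\|\Pi_Tg-\Pi_Tf\|\leq\frac{4\sqrt r}{\sqrt\pi}\Big(\sqrt{a'}+\sqrt{N/b'}\Big)=\frac{8\delta}{\sqrt\pi}\leq2\delta\sqrt{2\pi\gamma_{|T|}} .
\]
Theorem \ref{t:min} then gives $\|\Pi_Tf\|^2\geq2\pi\gamma_{|T|}(1-2\delta)^2$, which also holds when $T$ is empty. We take $f_0=f_1=f$ in Eq. (\ref{eq:maxmin}) and use Eq. (\ref{eq:subadd}) to obtain
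\[
\frac{\pi\gamma_r}{\sigma(N,r)}\leq\frac{\log(Nr^2/\delta^4)}{(1-2\delta)^2}=\log N+2\log r+4\log\log N+\mathcal{O}(1).
\]
The implied constant is absolute because $r\leq N$. Together with Eq. (\ref{eq:claim}), this proves the theorem.\done
\end{proof}

\begin{corollary}\label{c:few}
If $N\to\infty$ and $\log r=o(\log N)$, then
\[
\sigma(N,r)\sim\frac{\pi G_{\lfloor(r-1)/2\rfloor}}{\log N}.
\]
If moreover $r\to\infty$, then $\sigma(N,r)\sim\log r/\log N$.
\end{corollary}
\begin{proof}
The bound in Theorem \ref{t:few} is $o(\log N)$, and $\pi\gamma_r\sim\log r$ as $r\to\infty$.\done
\end{proof}

\section{Determining the cost of deleting many monomials}\label{s:many}
In this section, we let $r$ grow like a power of $N$. The ratio $\log r/\log N$ of Corollary \ref{c:few} is then replaced by a step function, which counts the almost orthogonal blocks that fit in $\Lambda_\eps$.
\begin{definition}
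Let $j\geq1$ be an integer. A sequence of integers $\rho=\rho(N)\in[1,N/2]$ has \emph{level} $j$ if $\rho/N^{1/(2j+1)}\to\infty$ and, when $j\geq2$, also $\rho/N^{1/(2j-1)}\to0$.
\end{definition}
Below, $j$ is fixed, $N$ is large, and the terms $o(1)$ depend only on $j$ and on the sequence $\rho$.

\begin{lemma}\label{l:pack}
Let $\rho$ have level $j$ and let $\eps\in\{0,1\}$. There are sets $A_1,\dots,A_j\subset\Lambda_\eps$, each made of $\rho$ consecutive elements, such that
\[
\forall f\in H,\qquad\min_i\|\Pi_{A_i}f\|^2\leq\Big(\frac1j+o(1)\Big)\|f\|^2 .
\]
\end{lemma}
\begin{proof}
For $j=1$, any $\rho$ consecutive elements will do. For $j\geq2$, let
\[
q=\Big(\frac N{3\rho}\Big)^{1/(j-1)},\qquad\lambda_i=\rho q^{i-1},\qquad A_i=T_\eps(\lambda_i,\rho).
\]
We have $\rho\leq\lambda_i\leq N/3$, so $A_i$ is defined and lies in $[\lambda_i,3\lambda_i]$. By Eq. (\ref{eq:far}), for $i\neq i'$,
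\[
\|\Pi_{A_i}\Pi_{A_{i'}}\|^2\leq\eta^2,\qquad\text{where}\quad\eta^2=\frac{12\rho^2}q=12\Big(\frac{3\rho^{2j-1}}N\Big)^{1/(j-1)}\to0 .
\]
It follows that $\|\sum h_i\|^2\leq(1+j\eta)\sum\|h_i\|^2$ whenever $h_i\in E_{A_i}$. The adjoint of the map $(h_i)\mapsto\sum h_i$ is $f\mapsto(\Pi_{A_i}f)$. Hence $\sum_i\|\Pi_{A_i}f\|^2\leq(1+j\eta)\|f\|^2$, which proves the lemma.\done
\end{proof}

In the opposite direction, we build a function with $j$ components, at least one of which is lost in any large deletion.
\begin{lemma}\label{l:cover}
Let $\rho$ have level $j$. There is $f=f_N\in H$ with $\|f\|^2=j+o(1)$ such that, for $\eps\in\{0,1\}$ and $T\subset\Lambda_\eps$:
\begin{enumerate}
\item[(a)] if $|T|\geq\rho/2$, then $\|\Pi_Tf\|^2\geq1-o(1)$;
\item[(b)] if $|T|\geq N/4$, then $\|\Pi_Tf\|^2\geq j-o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let
\[
w=\Big(\frac{8N}\rho\Big)^{1/(2j)},\qquad\mu_i=\frac\rho4w^{2i-1},\qquad f=\sum_{i=1}^j\phi_{\mu_i}.
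\]
For $i\neq i'$, we have $0\leq\langle\phi_{\mu_i},\phi_{\mu_{i'}}\rangle\leq2/w$, and $w\to\infty$ when $j\geq2$. Thus $\|f\|^2=j+o(1)$ and $\langle f,\phi_{\mu_i}\rangle\geq1$ for every $i$.

Suppose that $|T|\geq\rho/2$ and $\rho\geq8$. At most $\rho/8+1\leq\rho/4$ elements of $\Lambda_\eps$ are smaller than $\rho/4$, so at least $\rho/4$ elements of $T$ lie in $[\rho/4,2N]$. This interval is the union of the $j$ intervals $[\mu_i/w,\mu_iw]$, and one of them contains at least $\rho/(4j)$ elements of $T$. For that index $i$, Eq. (\ref{eq:residual}) gives
\begin{equation}\label{eq:cover}
\|\phi_{\mu_i}-\Pi_T\phi_{\mu_i}\|\leq\exp\Big(-\frac\rho{2jw}\Big).
\end{equation}
The right-hand side tends to $0$, because $(\rho/w)^{2j}=\rho^{2j+1}/(8N)\to\infty$. Therefore $\|\Pi_Tf\|\geq\langle f,\Pi_T\phi_{\mu_i}\rangle\geq1-o(1)$, which is (a).

Suppose that $|T|\geq N/4$ and $N\geq16$. By the same count, at least $N/8$ elements $s$ of $T$ lie in $[N/8,2N]$. Every $\mu_i$ lies in $[\rho/4,2N]$, so these elements satisfy $\min(s/\mu_i,\mu_i/s)\geq\rho/(16N)$. Eq. (\ref{eq:residual}) gives $\|f-\Pi_Tf\|\leq je^{-\rho/64}\to0$, which proves (b).\done
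\end{proof}

\begin{theorem}\label{t:stairs}
Let $\rho$ have level $j\geq1$ and let $\nu=\lceil N/2\rceil$. Then
\[
\lim_{N\to\infty}\sigma(N,\rho)=\frac1{2j},\qquad\lim_{N\to\infty}\sigma(N,\nu+\rho)=\frac12+\frac1{2j}.
\]
\end{theorem}
\begin{proof}
For the upper bounds, take a pair in Eq. (\ref{eq:maxmin}) with $\|f_0\|^2+\|f_1\|^2=1$, and choose $\eps$ such that $x=\|f_\eps\|^2\leq\frac12$. When $r=\rho$, we delete the best of the sets that Lemma \ref{l:pack} provides in $\Lambda_\eps$. The numerator is at most $\frac1{2j}+o(1)$. When $r=\nu+\rho$, we delete $\nu$ elements of $\Lambda_\eps$ and the best of the sets that the lemma provides in $\Lambda_{1-\eps}$. The numerator is at most
\[
x+\frac{1-x}j+o(1)\leq\frac12+\frac1{2j}+o(1).
\]

For the lower bounds, let $f_0=f_1=f$ be given by Lemma \ref{l:cover}. The denominator is $2j+o(1)$. If $|T_0|+|T_1|=\rho$, one of the two sets satisfies (a), so the numerator is at least $1-o(1)$. If $|T_0|+|T_1|=\nu+\rho$, the larger set satisfies (b). It has at most $\nu+1$ elements, so the other set has at least $\rho-1\geq\rho/2$ elements and satisfies (a). The numerator is then at least $j+1-o(1)$.\done
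\end{proof}

\begin{corollary}
Let $0<\alpha<1$ and suppose that $1/\alpha$ is not an odd integer. Then $1/\sigma(N,\lfloor N^\alpha\rfloor)$ tends to the even integer nearest to $1/\alpha$.
\end{corollary}
\begin{proof}
The sequence $\lfloor N^\alpha\rfloor$ has level $j$ when $2j-1<1/\alpha<2j+1$.\done
\end{proof}
\begin{remark}
When $\rho$ is of the exact order $N^{1/(2j+1)}$, monotonicity places all limit points between the values of levels $j+1$ and $j$. We do not determine the limit at these critical scales.
\end{remark}

On the last step we can also find the rate of convergence. We use the quantitative corona theorem \cite{Carleson}, \cite[Chapter VIII]{Garnett}, in the following form. There is an absolute constant $K$ such that, if $F_1$ and $F_2$ are analytic in a half-plane and $0<\delta\leq\max(|F_1|,|F_2|)\leq1$ there, then $u_1F_1+u_2F_2=1$ for some analytic functions $u_1,u_2$ bounded by $K\delta^{-K}$.

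\begin{theorem}\label{t:last}
There is an absolute constant $C$ such that, for all integers $N$ and $\rho$ with $8\leq\rho\leq N/2$,
\[
\exp\Big(-C-C\sqrt{\rho^3/N}\Big)\leq1-\sigma(N,\nu+\rho)\leq\exp\Big(-\sqrt{\rho^3/(8N)}\Big).
\]
In particular, a sequence $r=r(N)\in[\![1,N]\!]$ satisfies $\sigma(N,r)\to1$ if and only if $(r-N/2)/N^{1/3}\to+\infty$.
\end{theorem}
\begin{proof}
The proof of Eq. (\ref{eq:cover}) used only $8\leq\rho\leq N/2$ and $|T|\geq\rho/2$. We apply it with $j=1$ and take $f_0=f_1=\phi_{\mu_1}$ in Eq. (\ref{eq:maxmin}). Both $T_0$ and $T_1$ have at least $\rho-1\geq\rho/2$ elements, so $\|\Pi_{T_\eps}f_\eps\|^2\geq1-e^{-\rho/w}$ with $w=\sqrt{8N/\rho}$. This is the upper bound.

For the lower bound, suppose first that $\rho\leq N/36$. Take a pair with $\|f_0\|^2+\|f_1\|^2=1$, and choose $\eps$ such that $f=f_\eps$ satisfies $\|f\|^2\geq\frac12$. Consider the blocks
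\[
A_1=T_\eps(\rho,\rho)\subset[\rho,3\rho],\qquad A_2=T_\eps(N/3,\rho)\subset[N/3,N],
\]
and let $x=3\sqrt{\rho/N}\leq\frac12$. If $|z|\geq\sqrt{\rho N}$ and $s\in A_1$, then $s/|z|\leq x$. If $|z|\leq\sqrt{\rho N}$ and $s\in A_2$, then $|z|/s\leq x$. In both cases $|\beta_s(z)|\geq\frac{1-x}{1+x}\geq e^{-3x}$. Hence, in the whole half-plane,
\[
\max(|B_{A_1}|,|B_{A_2}|)\geq\delta=\exp\Big(-9\sqrt{\rho^3/N}\Big).
\]
By the corona theorem, $\hat f=B_{A_1}u_1\hat f+B_{A_2}u_2\hat f$. This writes $f=h_1+h_2$, where $h_i$ is orthogonal to $E_{A_i}$ and $\|h_i\|\leq K\delta^{-K}\|f\|$. Taking the scalar product with $f$, we obtain
\[
\|f\|\leq K\delta^{-K}\big(\|f-\Pi_{A_1}f\|+\|f-\Pi_{A_2}f\|\big).
\]
So $\|f-\Pi_{A_i}f\|^2\geq\delta^{2K}/(8K^2)$ for some $i$. Deleting $A_i$ and $\nu$ elements of $\Lambda_{1-\eps}$ shows that $1-\sigma(N,\nu+\rho)\geq\delta^{2K}/(8K^2)$, as required.

Suppose now that $\rho>N/36$. Let $l=1$ and let $P=\sum a_nX^n$ have norm $1$. By the three-term recurrence, the absolute values of the coefficients of $L_m$ add up to at most $3^m$. Expanding $P$ in the basis $(e_{m,l})$ gives $\sum|a_n|\leq(N+1)\sqrt{2N+1}\,3^N\leq12^N$. Since $1=\sum a_n\langle P,X^n\rangle_l$, some $n$ satisfies $|\langle P,X^n\rangle_l|\geq12^{-N}$. As $\|X^n\|_l\leq1$, keeping this monomial alone shows that
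\[
1-\sigma(N,\nu+\rho)\geq1-\sigma(N,N)\geq144^{-N}.
\]
This is enough, because $N\leq216\sqrt{\rho^3/N}$.

Finally, the upper bound shows that the condition on $r$ is sufficient. If it fails, there is $c>0$ such that $r\leq\nu+\lceil cN^{1/3}\rceil$ for infinitely many $N$. For these $N$, monotonicity and the lower bound keep $\sigma(N,r)$ away from $1$.\done
\end{proof}

\section{Computation and examples}\label{s:comp}
In this section, we describe how to obtain reductions that meet the bounds above. It is not necessary to examine all $\binom{N+1}{r}$ deletions. The upper bound on $\sigma(N,r)$ in Corollary \ref{c:few} is reached by deleting $r$ consecutive monomials of one parity, which leaves at most $N+1$ candidates. For each limit in Theorem \ref{t:stairs}, $2j$ candidates suffice, and they do not depend on $P$. These short lists are asymptotically optimal in the worst case, although they need not contain the best deletion for a given $P$.

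Once $D$ is chosen, the new coefficients are explicit.
\begin{proposition}\label{p:formula}
Let $P=\sum_{n=0}^Na_nX^n$ and let $Q=\sum_{m\notin D}b_mX^m$ attain $J_P(D)$. If $m\notin D$ has parity $\eps$ and $S=\Lambda_\eps\setminus T_\eps$, then
\[
b_m=a_m+\sum_{n\in D,\ n\equiv m\bmod2}\frac{l^{n-m}B_S(n+\frac12)}{(n-m)B_S'(m+\frac12)}\,a_n .
\]
\end{proposition}
\begin{proof}
For $\lambda\notin S$, the transform of $\Pi_Sk_\lambda$ is $(1-B_S(\lambda)B_S(z))/(z+\lambda)$ by Eq. (\ref{eq:kernel}). The coefficient of $k_s$ in $\Pi_Sk_\lambda$ is the residue of this function at $-s$. Since $B_S(z)B_S(-z)=1$, that residue is $B_S(\lambda)/((\lambda-s)B_S'(s))$. The isometry $X^n\mapsto l^nk_{n+1/2}$ gives the formula.\done
\end{proof}
\begin{remark}
This is the classical solution of a Cauchy system. For $D=[\![M+1,N]\!]$, it computes the same matrix as \cite[Theorem 4.2]{BHR}.
\end{remark}

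\begin{example}$N=150$, $r=2$.

Let $P=e_{150,l}+e_{149,l}$. Reducing the degree to $148$ gives $Q=0$, so all of $P$ is lost. Let us delete the monomials $1$ and $X^2$ instead. The even part of $P$ is orthogonal to every monomial of degree less than $150$, so Theorem \ref{t:dual} sends it to $f_0=\pm\phi_{301/2}$. By Eqs. (\ref{eq:captured}) and (\ref{eq:J}),
\[
\frac{J_P(\{0,2\})}{\|P\|_l^2}=\frac12\left(1-\Big(\frac{150}{151}\cdot\frac{148}{153}\Big)^2\right)<0.04 .
\]
The same number of coefficients is saved, and more than $96\%$ of the squared norm is kept.
\end{example}

\begin{example}$N=150$, $r=110$.

The second example of \cite{BHR} reduces a polynomial of degree $150$ to degree $40$, which keeps $41$ coefficients. Here $\nu=75$ and $\rho=35$, and Theorem \ref{t:last} gives
\[
1-\sigma(150,110)\leq\exp\Big(-\sqrt{35^3/1200}\Big)<0.003 .
\]
So there is a polynomial of degree at most $150$ that loses more than $99.7\%$ of its squared norm, whichever $41$ of the monomials $1,X,\dots,X^{150}$ are kept.
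\end{example}

\end{document}
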